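\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,mathrsfs,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\B}[1]{\mathcal{L}(#1)}
\newcommand{\iden}{\mathbbm{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\poly}{\operatorname{poly}(n)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
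\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{The strong converse exponent of identification is single-letter above a critical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identification code with error probabilities $\lambda_1,\lambda_2$ improves on blind guessing by its \emph{advantage} $1-\lambda_1-\lambda_2$. Singh recently showed that, over any finite-dimensional quantum channel, the advantage tends to zero at doubly exponential rates above the entanglement-assisted capacity $C_E$. We ask how fast it does so.

We introduce single-letter quantities $\Phi_p$, $p>0$, and prove that the advantage at rate $R$ decays with exponent at least $\sup_p(R-\Phi_p)/p$, which is positive for $R>C_E$. For every channel, this exponent is exact above a critical rate. It is exact at all rates for classical-quantum channels, and for channels whose $C_E$ is at least the logarithm of the input dimension, such as degradable channels. It follows that Singh's optimized Euclidean converse regularizes to $\Phi_2$, is a cutoff rate for identification, and is never smaller than $C_E$.
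\end{abstract}

\tableofcontents

\section{Introduction}

In the identification problem of Ahlswede and Dueck \cite{AD}, the receiver picks one message and tests whether it was sent. With $n$ uses of a memoryless channel, about $2^{2^{nR}}$ messages can be handled in this way, and the best rate $R$ is the identification capacity $C_{\rm ID}$. For classical and classical-quantum channels it equals the transmission capacity, and a strong converse holds \cite{AD,HV,AW}. For quantum channels it can be larger \cite{Winter}, and at low noise it is at least the entanglement-assisted capacity $C_E$ \cite{HW}.

Converse bounds for general quantum channels came much later \cite{APW,YBD,SinghA}. They led to Singh's theorem that $C_E$ is always a strong converse bound \cite{SinghB}. Its proof starts from an estimate of the form
\begin{equation}\label{eq:euclid}
\log N\leq \poly\,\frac{\mu_*(\cN^{\otimes n})}{\Delta^2},\qquad \Delta:=1-\lambda_1-\lambda_2,
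\end{equation}
for codes with $N$ messages and error probabilities $\lambda_1,\lambda_2$. The functional $\mu_*$ controls the Gaussian mean width of the channel image, optimized over all Euclidean structures on the output space.

In \cite{SinghB}, the advantage $\Delta$ is a constant, and $\mu_*$ is a tool which is smoothed until it becomes $C_E$. But \eqref{eq:euclid} also says something when $\Delta$ is exponentially small: halving the advantage at most quadruples the bound on $\log N$. This suggests a question. \emph{Do any codes meet \eqref{eq:euclid} as it stands? More generally, what is the exact trade-off between rate and advantage?} The trade-off is described by the strong converse exponent $E(R)$, defined so that the best advantage at rate $R$ is about $2^{-nE(R)}$.

For classical channels, Oohama proved a lower bound on $E(R)$ which is positive above capacity \cite{Oohama}, see also \cite{Hayashi}. Bounds of this kind come from soft covering, whose exponents are studied in \cite{YC} for classical channels and in \cite{CG} for classical-quantum channels. For general quantum channels, the error bounds for channel simulation in \cite{LYsim} offer a way to make the smoothing in \cite{SinghB} quantitative. None of these methods constructs codes above capacity. We are not aware of an earlier determination of $E(R)$ even for the binary symmetric channel.

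\subsection{Our contribution}

For a channel $\cN:\B A\to\B B$ we define single-letter quantities $\Phi_p(\cN)$, $p>0$, which tend to $C_E(\cN)$ as $p\to\infty$ (Definition~\ref{def:Phi} and Proposition~\ref{prop:CE}). We prove three results.
\begin{itemize}
\item For every channel and every rate (Theorem~\ref{thm:converse}),
\begin{equation}\label{eq:main}
E(R)\geq\sup_{p>0}\frac{R-\Phi_p(\cN)}{p}.
\end{equation}
\item Equality holds in \eqref{eq:main} for every channel when $R$ is at least a single-letter critical rate. It holds at all rates if $C_E(\cN)\geq\log d_A$ or if $\cN$ is classical-quantum (Theorem~\ref{thm:exact}).
\item For every channel (Corollary~\ref{cor:mu}),
\begin{equation}
\lim_{n\to\infty}\frac1n\log\mu_*(\cN^{\otimes n})=\sup_R\,[R-2E(R)]=\Phi_2(\cN)\geq C_E(\cN).
\end{equation}
So there are always codes meeting \eqref{eq:euclid} to exponential order. The last inequality settles the comparison between the optimized Euclidean converse and $C_E$, which is left open in \cite{SinghB}.
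\end{itemize}

The strong converse exponents of classical-quantum and entanglement-assisted transmission are governed by sandwiched R\'enyi informations \cite{MO,LY}. For $p\geq2$, our $\Phi_p$ agrees with the sandwiched information of order $p/(p-1)$ for classical-quantum channels. In general it does not (Section~\ref{sec:comparison}).

\subsection{Proof techniques}

The converse keeps the Sudakov argument of \cite{SinghA,SinghB}, but replaces the smoothing step. We use Schur--Weyl duality to cut $\cN^{\otimes n}$ into polynomially many rectangular blocks, and truncate singular values in each block. For $p\leq2$ we truncate the block as a linear map, and the discarded part has small rank. For $p>2$ we truncate its Choi operator, and the discarded part has small trace norm. The truncated maps need not be positive.

Our codes are built by choosing the \emph{decoders} first, as Gaussian random observables. Each message is then encoded in the best state for its decoder within a small piece of the channel image. The law of the decoders comes from the optimality conditions in the formula for $\Phi_p$. These turn out to be the row and column conditions that keep a Gaussian matrix series bounded \cite{LPP,Tropp}. For $p>2$ we also restrict the input at random, in the spirit of \cite{Winter,HW}.

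Two ideas are borrowed from Banach space theory. Comparing covering numbers with singular values is a classical theme \cite{Pisier}. Weights of the form $\sigma_1^{\theta}(\cdot)\sigma_2^{1-\theta}$ occur in operator space Grothendieck inequalities \cite{PS,Xu}.

\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} contains the definitions and the tools.
\item Section~\ref{sec:main} contains the converse, the matching codes, and examples.
\item Section~\ref{sec:discussion} describes what remains open.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

All spaces are finite-dimensional, $\log$ has base two, and $H$ denotes Shannon or von Neumann entropy. The states on $A$ form the set $\cD(A)$, and the full-rank ones form $\cD_+(A)$. We write $\langle X,Y\rangle=\Tr X^\dagger Y$, and $\norm{\cdot}_s$ for the Schatten (quasi)norm. For $p>1$, put $p'=p/(p-1)$.

A linear map $\cM:\B A\to\B B$ is an operator between Hilbert--Schmidt spaces. The symbols $\cM^*$ and $\norm{\cM}_s$ always refer to this operator. Its Choi operator is $J_\cM=\sum_{i,j}\kb ij\otimes\cM(\kb ij)$, and $\norm{J_\cM}_2=\norm{\cM}_2$. Throughout, $\cN$ is a nonconstant quantum channel, and $B$ is taken to be the support of $\cN(\iden)$.

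For $\alpha>1$, the sandwiched R\'enyi divergence and channel information are
\begin{equation}
\widetilde D_\alpha(\omega\|\tau)=\alpha'\log\norm{\tau^{-\frac1{2\alpha'}}\omega\tau^{-\frac1{2\alpha'}}}_\alpha,\qquad
\widetilde I_\alpha(\cN)=\sup_\rho\inf_\sigma\widetilde D_\alpha(\omega_\rho\|\rho\otimes\sigma),
\end{equation}
where $\omega_\rho=(\rho^{1/2}\otimes\iden)J_\cN(\rho^{1/2}\otimes\iden)$. The capacity $C_E(\cN)$ is the largest mutual information of $\omega_\rho$, and $\widetilde I_\alpha(\cN)\to C_E(\cN)$ as $\alpha\downarrow1$ \cite{GW,CMW}.

If $D\geq0$ acts on $A\otimes B$, $\rho_1,\rho_2\in\cD(A)$, and $a,b\in[0,\frac12]$ are not both zero, then
\begin{equation}\label{eq:ALT}
\norm{(\rho_1^a\otimes\iden)D^{a+b}(\rho_2^b\otimes\iden)}_{1/(a+b)}\leq\norm{\Tr_BD}_\infty^{a+b}.
\end{equation}
This follows from H\"older's inequality and the Araki--Lieb--Thirring inequality \cite{Araki}, which gives $\norm{(\rho^a\otimes\iden)D^a}_{1/a}^{1/a}\leq\Tr(\rho\otimes\iden)D$.

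\subsection{Advantage, exponents and cutoff rates}

\begin{definition}
An identification code of size $N$ for $\cN^{\otimes n}$ consists of states $\rho_i$ and effects $0\leq D_i\leq\iden$, $1\leq i\leq N$, such that
\begin{equation}
\Tr D_i\cN^{\otimes n}(\rho_i)\geq1-\lambda_1,\qquad \Tr D_i\cN^{\otimes n}(\rho_j)\leq\lambda_2\quad(j\neq i).
\end{equation}
Its \emph{advantage} is $\Delta=1-\lambda_1-\lambda_2>0$. A pair $(\eta,R)\in[0,\infty)^2$ is \emph{achievable} if there are codes for all large $n$ with
\begin{equation}
\liminf_{n\to\infty}\frac1n\log\log N_n\geq R,\qquad \limsup_{n\to\infty}\frac1n\log\frac1{\Delta_n}\leq\eta.
\end{equation}
The \emph{strong converse exponent} and the \emph{cutoff rate of order $p>0$} are
\begin{equation}
E(R):=\inf\{\eta:(\eta,R)\text{ is achievable}\},\qquad C_p(\cN):=\sup_{R\geq0}\,[R-pE(R)].
\end{equation}
\end{definition}

The second definition follows Csisz\'ar \cite{Csiszar}. The achievable set is closed by a diagonal argument, and it contains $(0,0)$ because $\cN$ is not constant. The outputs of a code are at least $2\Delta$ apart in trace norm.

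\subsection{Random matrices and the Euclidean converse}

Let $\mathscr C_\eps(S)$ be the least number of closed $\eps$-balls centred in $S$ that cover $S$. For a bounded subset of a real Euclidean space with standard Gaussian vector $\xi$, Sudakov's inequality \cite{Vershynin} reads
\begin{equation}\label{eq:sudakov}
\log\mathscr C_\eps(S)\leq C\eps^{-2}\Bigl(\E\sup_{y\in S}\langle\xi,y\rangle\Bigr)^2
\end{equation}
with a universal constant $C$. Complex Hilbert spaces are regarded as real ones with inner product $\re\langle\cdot,\cdot\rangle$.

We use two facts from \cite[Sections 4.1 and 5.1]{Tropp}. First, a $d_1\times d_2$ random matrix $\Gamma$ which is a real-linear function of a standard Gaussian vector satisfies
\begin{equation}\label{eq:series}
\E\norm{\Gamma}_\infty^2\leq2\bigl(1+\ln(d_1+d_2)\bigr)\max\bigl\{\norm{\E\Gamma\Gamma^\dagger}_\infty,\norm{\E\Gamma^\dagger\Gamma}_\infty\bigr\}.
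\end{equation}
Second, independent $d\times d$ matrices $0\leq Z_x\leq\iden$ with $\E\sum_xZ_x\leq\iden$ satisfy
\begin{equation}\label{eq:chernoff}
\Pr\Bigl[\norm{\textstyle\sum_xZ_x}_\infty\geq t\Bigr]\leq d\,(\mathrm e/t)^t\qquad(t\geq1).
\end{equation}

The functional in \eqref{eq:euclid} is $\mu_*(\cN)=\inf_WK(W)^2\norm{Q_{\cN,W}}_\infty$. Here $W$ ranges over the inner products on the Hermitian operators on $B$, and $K(W)=\sup_Y\norm Y_1/\norm Y_W$. The operator $Q_{\cN,W}$ is the expected square of the $W$-adjoint of $\cN$ applied to a $W$-standard Gaussian. We need only the bound \eqref{eq:euclid}, which is \cite[Theorem 2.10]{SinghB}, and the value at the Bures inner product of a full-rank state $\sigma=\sum_is_i\kb ii$ \cite[proof of Lemma 3.2]{SinghB}:
\begin{equation}\label{eq:bures}
\mu_*(\cN)\leq\Bigl\lVert\sum_{i,j}\frac{2}{s_i+s_j}\,\cN^*(\kb ij)\,\cN^*(\kb ij)^\dagger\Bigr\rVert_\infty.
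\end{equation}

\subsection{Permutation symmetry}

The symbol $\poly$ denotes a polynomial that depends only on $d_A,d_B$ and $p$, and may change between occurrences. Schur--Weyl duality gives $A^{\otimes n}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, where the unitary group acts irreducibly on $\mathcal U_\lambda$ and the permutations act irreducibly on $\mathcal V_\lambda$. Both the number of summands and $\dim\mathcal U_\lambda$ are at most $\poly$. We call the projectors onto the summands \emph{isotypic}. The next lemma is a variant of the postselection technique \cite{CKR}.

\begin{lemma}\label{lem:sym}
Let $\Pi,\Pi_1,\Pi_2$ be isotypic projectors of ranks $a,a_1,a_2$.
\begin{enumerate}
\item[(a)] Every permutation-invariant $Q\geq0$ satisfies $\norm{Q\Pi}_\infty\leq\poly\Tr(Q\Pi)/a$.
\item[(b)] For $c\in[0,\frac12]$, one can write $\Pi=a^c\sum_jC_j(\rho_j^c)^{\otimes n}$ with at most $\poly$ terms, where $\rho_j\in\cD_+(A)$ and $\norm{C_j}_\infty\leq\poly$.
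\item[(c)] Let $\cM:\B{A^{\otimes n}}\to\B{B^{\otimes n}}$ be linear and permutation covariant, with $\cM(X)=\cM(\Pi_1X\Pi_2)$ for all $X$. Then $\norm{\cM(\rho)}_1\leq\poly\norm{J_\cM}_1/\sqrt{a_1a_2}$ for every state $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $Q\Pi=Q_\lambda\otimes\iden$ and $\Tr Q_\lambda=\dim\mathcal U_\lambda\,\Tr(Q\Pi)/a$.

(b) Every permutation-invariant state is at most $\poly\int\rho^{\otimes n}d\rho$, where $d\rho$ is the Hilbert--Schmidt probability measure \cite{CKR}. Applying this to $\Pi/a$, we find a full-rank $\rho$ with $\Tr\rho^{\otimes n}\Pi\geq1/\poly$. Hence $\norm{(\rho^{2c})^{\otimes n}\Pi}_\infty\geq a^{-2c}/\poly$. The twirl $\int(U\rho^{2c}U^\dagger)^{\otimes n}dU$ acts on the range of $\Pi$ as a scalar $\vartheta$, and (a) gives $\vartheta\geq a^{-2c}/\poly$.

The permutation-invariant operators form a space of polynomial dimension. By Carath\'eodory's theorem, the twirl is a convex combination $\sum_jq_j(\rho_j^{2c})^{\otimes n}$ of polynomially many terms. Take $C_j=a^{-c}\vartheta^{-1}q_j\Pi(\rho_j^c)^{\otimes n}$. Its norm is at most $\poly$ by (a), applied to $\rho_j^{\otimes n}$.

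(c) It suffices to bound $\norm{\cM(\kb{x_1}{x_2})}_1$ for unit vectors $x_i$ in the range of $\Pi_i$. Put $\ket{\tilde x_i}=(n!)^{-1/2}\sum_g\ket g\otimes g\ket{x_i}$, where $g$ runs over the permutations. The marginal of $\tilde x_i$ on $A^{\otimes n}$ is permutation invariant. So (a) gives $\ket{\tilde x_i}=(C_i\otimes\iden)\sum_j\ket{jj}$ with $\norm{C_i}_\infty^2\leq\poly/a_i$. By covariance and pinching in $g$,
\[
\norm{\cM(\kb{x_1}{x_2})}_1\leq\norm{(\id\otimes\cM)(\kb{\tilde x_1}{\tilde x_2})}_1=\norm{(C_1\otimes\iden)J_\cM(C_2^\dagger\otimes\iden)}_1.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

\subsection{A family of single-letter converse bounds}

For $p>0$ and a linear map $\cM$, set $\hat p=\max\{p,2\}$ and
\begin{equation}
\tn{\cM}_p:=\begin{cases}\norm{\cM}_p,&p\leq2,\\ \norm{J_\cM}_{p'},&p\geq2.\end{cases}
\end{equation}
The two cases agree at $p=2$. This quasinorm is multiplicative under tensor products and invariant under $\cM\mapsto\cM((\cdot)^\dagger)^\dagger$. The map $X\mapsto C_1\cM(C_2XC_3)C_4$ has quasinorm at most $\tn{\cM}_p\prod_i\norm{C_i}_\infty$.

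\begin{definition}\label{def:Phi}
For $\rho_1,\rho_2\in\cD_+(A)$, $\sigma_1,\sigma_2\in\cD_+(B)$ and $\theta\in[0,1]$, let
\begin{equation}\label{eq:K}
\cK(X):=w_1\,\cN\bigl(\rho_1^{1/2-1/\hat p}X\rho_2^{1/2}\bigr)\,w_2,\qquad w_1=\sigma_1^{-\theta/\hat p},\quad w_2=\sigma_2^{-(1-\theta)/\hat p}.
\end{equation}
Define
\begin{equation}\label{eq:Phi}
\Phi_p(\cN):=\sup_{\rho_1,\rho_2}\ \inf_{\theta,\sigma_1,\sigma_2}\ p\log\tn{\cK}_p.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:CE}
We have $\Phi_p(\cN)\geq C_E(\cN)$ for $p\geq2$, and $\Phi_p(\cN)\leq\widetilde I_{p/(p-2)}(\cN)$ for $p>2$. In particular, $\Phi_p(\cN)\to C_E(\cN)$ as $p\to\infty$.
\end{proposition}

\begin{proof}
For the lower bound take $\rho_1=\rho_2=\rho^{\mathsf T}$ and write $\omega=\omega_\rho$. Then $J_\cK=L_1^{-1/p}\omega L_2^{-1/p}$, where $L_1=\rho\otimes\sigma_1^\theta$ and $L_2=\iden\otimes\sigma_2^{1-\theta}$. The function
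\begin{equation}
f(s)=\log\norm{L_1^{-s}\omega L_2^{-s}}_{1/(1-s)},\qquad 0\leq s\leq\tfrac12,
\end{equation}
vanishes at $0$. It is convex by the three-lines theorem for Schatten norms \cite{Beigi}, because imaginary powers of $L_i$ are unitary. H\"older's inequality gives $f(s)\geq\log|\Tr\omega^sL_1^{-s}\omega L_2^{-s}|$. Therefore
\begin{equation}
pf(1/p)\geq f'(0^+)\geq H(\rho)-H(\omega)-\theta\Tr\omega_B\log\sigma_1-(1-\theta)\Tr\omega_B\log\sigma_2,
\end{equation}
which is at least the mutual information of $\omega$.

For the upper bound take $\theta=1$ and put $\rho=\rho_1^{\mathsf T}$. Since $\norm{J_\cN^{1/2}((\rho_2^{\mathsf T})^{1/2}\otimes\iden)}_2=1$, H\"older's inequality gives
\[
p\log\norm{J_\cK}_{p'}\leq p\log\norm{(\rho^{1/2-1/p}\otimes\sigma_1^{-1/p})J_\cN^{1/2}}_{2p/(p-2)}=\widetilde D_{p/(p-2)}(\omega_\rho\|\rho\otimes\sigma_1).\qedhere
\]
\end{proof}

Let $\Pi_1,\Pi_2$ be isotypic projectors on $A^{\otimes n}$, of ranks $a_1,a_2$. Let $\Pi'_1,\Pi'_2$ be isotypic projectors on $B^{\otimes n}$, of ranks $b_1,b_2$. The channel $\cN^{\otimes n}$ is the sum of polynomially many \emph{blocks}
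\begin{equation}\label{eq:block}
\cM(X)=\Pi_1'\,\cN^{\otimes n}(\Pi_1X\Pi_2)\,\Pi_2'.
\end{equation}
For a given block, write $a_-=\min\{a_1,a_2\}$, $a_+=\max\{a_1,a_2\}$ and $b=\min\{b_1,b_2\}$.

\begin{lemma}\label{lem:block}
Every block satisfies
\begin{equation}\label{eq:blockbound}
\tn{\cM}_p\leq\poly\,2^{n\Phi_p(\cN)/p}\,\sqrt{a_1a_2}\,(a_+b)^{-1/\hat p}.
\end{equation}
\end{lemma}

\begin{proof}
Passing to $\cM((\cdot)^\dagger)^\dagger$ exchanges the indices $1$ and $2$, so we may assume $a_1=a_+$. Expand $\Pi_1$ by the adjoint of Lemma~\ref{lem:sym}(b) with $c=\frac12-\frac1{\hat p}$, and expand $\Pi_2$ with $c=\frac12$. Then $\cM$ is $a_1^{1/2-1/\hat p}a_2^{1/2}$ times a sum of polynomially many maps
\begin{equation}
X\mapsto\Pi_1'(w_1^{-1})^{\otimes n}\,\cK^{\otimes n}(CXC')\,(w_2^{-1})^{\otimes n}\Pi_2',\qquad\norm C_\infty,\norm{C'}_\infty\leq\poly.
\end{equation}
Each term has its own pair $\rho_1,\rho_2$. We choose its weights so that $\tn{\cK}_p^n\leq2\cdot2^{n\Phi_p/p}$. By Lemma~\ref{lem:sym}(a), the norms of the two outer factors have product at most $\poly\,b_1^{-\theta/\hat p}b_2^{-(1-\theta)/\hat p}\leq\poly\,b^{-1/\hat p}$. Summing the terms costs a polynomial factor. This also holds for $p<1$, where $\tn{\cdot}_p^p$ is subadditive.
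\end{proof}

\begin{theorem}[Converse]\label{thm:converse}
For every $p>0$, every code for $\cN^{\otimes n}$ with advantage $\Delta$ satisfies
\begin{equation}
\log N\leq\poly\,\bigl(1+\log(1/\Delta)\bigr)\,2^{n\Phi_p(\cN)}\,\Delta^{-p}.
\end{equation}
Hence $C_p(\cN)\leq\Phi_p(\cN)$, and \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Fix a block $\cM$ and $0<\eps\leq1$, and put $M=2^{n\Phi_p}\eps^{-p}$.

Consider first any permutation-covariant map $\cM'$ satisfying $\cM'(X)=\Pi_1'\cM'(\Pi_1X\Pi_2)\Pi_2'$. Let $\Gamma=\cM'^*(\xi)$, where $\xi$ is standard Gaussian in $\B{B^{\otimes n}}$. The operators $\E\Gamma\Gamma^\dagger$ and $\E\Gamma^\dagger\Gamma$ are permutation invariant, have trace $2\norm{\cM'}_2^2$, and are supported on $\Pi_1$ and $\Pi_2$. By Lemma~\ref{lem:sym}(a),
\begin{equation}\label{eq:variance}
\max\bigl\{\norm{\E\Gamma\Gamma^\dagger}_\infty,\norm{\E\Gamma^\dagger\Gamma}_\infty\bigr\}\leq\poly\,\norm{\cM'}_2^2/a_-.
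\end{equation}
For every state $\rho$ we have $\re\langle\xi,\cM'(\rho)\rangle\leq\norm\Gamma_\infty$. On the range of $\cM'$ we have $\norm\cdot_1\leq\sqrt b\,\norm\cdot_2$. So \eqref{eq:sudakov} and \eqref{eq:series} give the following bound for covers in trace norm:
\begin{equation}\label{eq:cover}
\log\mathscr C_\eps\bigl(\cM'(\cD(A^{\otimes n}))\bigr)\leq\poly\,\frac{b}{a_-}\,\frac{\norm{\cM'}_2^2}{\eps^2}.
\end{equation}
We now split $\cM=\cM_>+\cM_\leq$ by the size of singular values. Both parts inherit the covariance and the supports of $\cM$.

\emph{Case $p\leq2$.} Split the singular values of $\cM$ at $t=\eps\sqrt{a_-/b}$. Both the rank of $\cM_>$ and $t^{-2}\norm{\cM_\leq}_2^2$ are at most $t^{-p}\norm{\cM}_p^p$, which is at most $\poly M$ by \eqref{eq:blockbound}. Thus the right side of \eqref{eq:cover} for $\cM_\leq$ is at most $\poly M$. The outputs of $\cM_>$ on states have Hilbert--Schmidt norm at most $1$, and hence trace norm at most $d_B^{n/2}$. By the volume bound, they are covered by $(3d_B^{n/2}/\eps)^{2\operatorname{rank}\cM_>}$ balls of radius $\eps$.

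\emph{Case $p>2$.} Put $\hat J=J_\cM/\sqrt{a_1a_2}$ and $z=\norm{\hat J}_{p'}$. Split the singular values of $\hat J$ at $t=z^p\eps^{1-p}$. Then
\begin{equation}
\norm{\hat J_>}_1\leq t^{1-p'}z^{p'}=\eps,\qquad\norm{\hat J_\leq}_2^2\leq t^{2-p'}z^{p'}=z^p\eps^{2-p}.
\end{equation}
By Lemma~\ref{lem:sym}(c), the outputs of $\cM_>$ on states lie in one ball of radius $\poly\,\eps$. The right side of \eqref{eq:cover} for $\cM_\leq$ is at most $\poly\,a_+b\,z^p\eps^{-p}\leq\poly M$.

In either case, take sums of the centres over all blocks. This covers the image of $\cN^{\otimes n}$ by trace-norm balls of radius $\poly\,\eps$, and the logarithm of their number is at most $\poly(1+\log(1/\eps))M$. Choose $\eps=\Delta/\poly$ so that the radius is less than $\Delta$. Each ball then contains at most one output of the code.
\end{proof}

\subsection{Codes from random decoders}

\begin{definition}
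A \emph{probe} for $\cN$ consists of a state $\rho\in\cD(A)$ and operators $Y_1,\dots,Y_m\in\B B$ with $\sum_aY_aY_a^\dagger\leq\iden$ and $\sum_aY_a^\dagger Y_a\leq\iden$. Its \emph{response} is the linear map
\begin{equation}
T:\B A\to\C^m,\qquad T(X)=\bigl(\langle Y_a,\cN(X\rho^{1/2})\rangle\bigr)_a.
\end{equation}
We denote the singular values of $T$ by $t_1\geq t_2\geq\cdots$.
\end{definition}

The Schwarz inequality for $\cN^*$ gives $\norm T_2^2=\sum_a\norm{\cN^*(Y_a)\rho^{1/2}}_2^2\leq1$. In particular, $\sqrt k\,t_k\leq1$.

\begin{lemma}\label{lem:code}
There is a universal $c>0$ with the following property. Given a probe and $k\geq2$ with $t_k>0$, put $\ell=\lceil\log(16/t_k)\rceil$. Then one use of $\cN$ admits a code with
\begin{equation}
\log N\geq\frac{ck}{\ell}-5,\qquad\Delta\geq\frac{c\,\sqrt k\,t_k}{\sqrt{\ell\,(1+\ln2d_B)}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta(\omega)=(\langle Y_a,\omega\rangle)_a$ and $S=\beta(\cN(\cD(A)))$. By Cauchy--Schwarz, $S$ lies in the unit ball of $\C^m$.

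We first find a small piece of $S$ with large width. Consider the operators $X$ in the span of the first $k$ right singular vectors with $\norm X_2\leq1$ and $\Tr X\rho^{1/2}=0$. The real and imaginary parts of $X\rho^{1/2}$ are traceless and have trace norm at most one, so each is a difference of two states. Hence $(S-S)+\mathrm i(S-S)$ contains a ball of radius $t_k$ in a complex subspace of dimension $k-1$. Comparing volumes gives $\mathscr C_{t_k/8}(S)^4\geq2^{2(k-1)}$, so $\log\mathscr C_{t_k/8}(S)\geq k/4$. On the other hand, $\mathscr C_2(S)=1$ and
\begin{equation}
\mathscr C_r(S)\leq\mathscr C_{2r}(S)\,\max_{y_0\in S}\mathscr C_r\bigl(\{y\in S:\norm{y-y_0}\leq2r\}\bigr).
\end{equation}
Iterating $\ell$ times, we find $r\geq t_k/8$ and $y_0\in S$ such that $S'=\{y\in S:\norm{y-y_0}\leq2r\}$ has $\log\mathscr C_r(S')\geq k/(4\ell)$. For $\xi$ standard Gaussian in $\C^m$, put $f(\xi)=\max_{y\in S'}\re\langle\xi,y-y_0\rangle$ and $v=\E f(\xi)$. By \eqref{eq:sudakov},
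\begin{equation}\label{eq:width}
v^2\geq r^2k/(4C\ell).
\end{equation}

Let $O_\xi$ be the Hermitian part of $\sum_a\xi_aY_a$, so that $\Tr O_\xi\omega=\re\langle\xi,\beta(\omega)\rangle$ for states $\omega$. Put $\Lambda=4\sqrt{1+\ln2d_B}$ and $\delta=\exp(-v^2/(128r^2))$. If $\delta>1/8$, a code with one message proves the lemma, so assume $\delta\leq1/8$.

Draw $N'=\lfloor1/(8\delta)\rfloor$ independent vectors $\xi_i$, and let $y_i\in S'$ attain $f(\xi_i)$. Call $i$ good if
\begin{equation}
\norm{O_{\xi_i}}_\infty\leq\Lambda,\qquad f(\xi_i)\geq v/2,\qquad\re\langle\xi_i,y_j-y_0\rangle\leq v/4\ \text{ for all }j\neq i.
\end{equation}
The first condition fails with probability at most $1/4$, by \eqref{eq:series}. The second fails with probability at most $\delta^4$, by Gaussian concentration for the $2r$-Lipschitz function $f$. The third fails with probability at most $N'\delta\leq1/8$, since $y_j$ is independent of $\xi_i$. So some realization has at least $N'/2\geq1/(32\delta)$ good indices.

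For each good $i$, choose a state $\rho_i$ with $\beta(\cN(\rho_i))=y_i$, and set
\begin{equation}
D_i=\frac\iden2+\frac{O_{\xi_i}-\re\langle\xi_i,y_0\rangle\iden}{4\Lambda}.
\end{equation}
Since $y_0\in S$, we have $|\re\langle\xi_i,y_0\rangle|\leq\Lambda$, so $D_i$ is an effect. It accepts message $i$ with probability at least $\frac12+\frac v{8\Lambda}$, and any other message with probability at most $\frac12+\frac v{16\Lambda}$. Both claims now follow from \eqref{eq:width}.
\end{proof}

Let $\cG$ be the closure of the set of $(\eta,R)\in\mathbb R^2$ such that, for some $n$, some probe for $\cN^{\otimes n}$ and some $k$,
\begin{equation}
R\leq\tfrac1n\log k,\qquad\eta\geq-\tfrac1n\log(\sqrt k\,t_k).
\end{equation}
Then $\cG\subseteq\{\eta\geq0,\ R\leq2\log d_A\}$, and the probe with $Y_1=\iden$ shows that $(0,0)\in\cG$. Define
\begin{equation}
G_p:=\sup_{(\eta,R)\in\cG}(R-p\eta),\qquad\frac1u:=\frac12+\frac1p.
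\end{equation}

\begin{lemma}\label{lem:G}
The set $\cG$ is convex, and its points with $R\geq0$ are achievable. In particular, $G_p\leq C_p(\cN)$. Every probe for $\cN^{\otimes n}$ satisfies
\begin{equation}\label{eq:Tu}
\norm T_u\leq2^{nG_p/p}.
\end{equation}
\end{lemma}

\begin{proof}
The tensor product of two probes is a probe with response $T\otimes T'$, and $t_{kk'}(T\otimes T')\geq t_k(T)t_{k'}(T')$. This gives convexity. For achievability, apply Lemma~\ref{lem:code} to tensor powers of a fixed probe and ignore the leftover channel uses. Both $\ell$ and the logarithm of the output dimension grow only linearly with the blocklength.

By definition, $t_k\leq k^{-1/u}2^{nG_p/p}$. Hence $\norm T_u\leq(1+\ln d_A^{2n})^{1/u}2^{nG_p/p}$. Applying this to tensor powers of the probe removes the first factor.
\end{proof}

For $p>2$ we use \eqref{eq:Tu} in dual form. Put $\frac1q=\frac12-\frac1p$. Given any finite families $(X_a)$ and $(Y_a)$, let $\mathbf X$ be the map $v\mapsto\sum_av_aX_a$, and let $\kappa^2=\max\{\norm{\sum_aY_aY_a^\dagger}_\infty,\norm{\sum_aY_a^\dagger Y_a}_\infty\}$. By H\"older's inequality, every state $\rho$ satisfies
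\begin{equation}\label{eq:pairing}
\Bigl|\sum_a\bigl\langle Y_a,\cN^{\otimes n}(X_a\rho^{1/2})\bigr\rangle\Bigr|\leq2^{nG_p/p}\,\kappa\,\norm{\mathbf X}_q.
\end{equation}

\subsection{Exactness}

We now extract probes from \eqref{eq:Phi}. Let $z=\tn{\cK}_p$. The singular value decomposition of $\cK$, or of $J_\cK$, gives a strictly positive probability vector $\pi$ and Hilbert--Schmidt orthonormal families with
\begin{equation}\label{eq:svd}
\cK(X)=\begin{cases}z\sum_e\pi_e^{1/p}\,\langle X_e,X\rangle\,U_e,&p\leq2,\\[2pt] z\sum_e\pi_e^{1/p'}\,U_eXV_e^\dagger,&p>2.\end{cases}
\end{equation}
In the first case $U_e\in\B B$, and we put $V_e=U_e^\dagger$. In the second, $U_e$ and $V_e$ map $A$ to $B$. Define two states on $B$, and the smaller of their entropies, by
\begin{equation}
\tau_1=\sum_e\pi_eU_eU_e^\dagger,\qquad\tau_2=\sum_e\pi_eV_eV_e^\dagger,\qquad h=\min\{H(\tau_1),H(\tau_2)\}.
\end{equation}

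\begin{lemma}[Optimal weights]\label{lem:weights}
For fixed $\rho_1,\rho_2$, the infimum in \eqref{eq:Phi} is attained. At a minimizer, $\tau_1=\sigma_1$ if $\theta>0$, and $\tau_2=\sigma_2$ if $\theta<1$. Moreover,
\begin{equation}\label{eq:balance}
\theta H(\tau_1)+(1-\theta)H(\tau_2)=h.
\end{equation}
\end{lemma}

\begin{proof}
The map $\cK$ sends a fixed operator to $w_1\cN(\iden)w_2$. Since $\cN(\iden)$ is invertible and $w_i\geq\iden$, the weights stay bounded along a minimizing sequence. Pass to a subsequence along which $\theta$, $\sigma_i$ and $w_i$ converge. If the limit of $\theta$ lies in $(0,1)$, both limit states have full rank and we have a minimizer. If it is $0$, the limit of $\sigma_2$ has full rank, and replacing the limit of $w_1$ by $\iden$ does not increase the quasinorm. The limit $1$ is symmetric.

Let $L_1,L_2$ be Hermitian. Multiplication by invertible operators preserves rank, so $\ln\tn{\mathrm e^{sL_1}\cK(\cdot)\mathrm e^{tL_2}}_p$ is smooth in $(s,t)$. By \eqref{eq:svd}, its gradient at the origin is $(\Tr\tau_1L_1,\Tr\tau_2L_2)$. If $\theta>0$, then
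\begin{equation}
w_1(s)=|\mathrm e^{sL_1}w_1|\cdot\norm{w_1^{-1}\mathrm e^{-sL_1}}_{\hat p/\theta}
\end{equation}
is again of the form $\sigma^{-\theta/\hat p}$ with $\sigma\in\cD_+(B)$. By unitary invariance, the derivative of $\ln\tn{\cK}_p$ along this curve at $s=0$ is $\Tr(\tau_1-\sigma_1)L_1$. Hence $\tau_1=\sigma_1$. The claim about $\tau_2$ follows in the same way.

Finally, the derivative of $\hat p\log\tn{\cK}_p$ in $\theta$ is $-\Tr\tau_1\log\sigma_1+\Tr\tau_2\log\sigma_2$. If $0<\theta<1$, it vanishes, so $H(\tau_1)=H(\tau_2)$. If $\theta=0$, it is nonnegative for every choice of $\sigma_1$, so $H(\tau_1)\geq H(\tau_2)$. The case $\theta=1$ is symmetric.
\end{proof}

\begin{proposition}\label{prop:match}
We have $G_p=C_p(\cN)=\Phi_p(\cN)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $0<p\leq2$;
\item[(ii)] $p>2$ and $\Phi_p(\cN)\geq\log d_A$;
\item[(iii)] $p>2$ and $\cN(X)=\sum_x\langle x|X|x\rangle W_x$ is classical-quantum.
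\end{enumerate}
In case (iii), the common value is $\chi_{p'}:=\inf_\sigma\max_x\widetilde D_{p'}(W_x\|\sigma)$.
\end{proposition}

\begin{proof}
We already know that $G_p\leq C_p\leq\Phi_p$. Fix $\eps>0$ and $\rho_1,\rho_2$, and take the weights from Lemma~\ref{lem:weights}. We write $\lesssim$ for an inequality that holds for all large $n$ up to a factor $2^{K\eps n}$, where $K$ depends only on $p$.

From now on $e,f$ are strings of length $n$, and $\pi_e,U_e,V_e,X_e$ are the corresponding products. The symbols $\rho_i,w_i,\cK$ stand for their $n$-th tensor powers, while $z$, $h$ and $H(\pi)$ keep their single-letter values. Let $\cT$ be the $\eps$-typical set of $\pi$, and let $P_i$ be the $\eps$-typical projector of $\tau_i^{\otimes n}$. All three have probability tending to one. Put
\begin{equation}
\bar\pi=2^{-nH(\pi)},\qquad\gamma=2^{n(h-H(\pi))}.
\end{equation}
For $e\in\cT$ we have $\bar\pi\lesssim\pi_e\lesssim\bar\pi$. Typicality and Lemma~\ref{lem:weights} give
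\begin{gather}
\norm{w_1P_1}_\infty\norm{P_2w_2}_\infty\lesssim2^{nh/\hat p},\label{eq:typ1}\\
\Bigl\lVert\sum_{e\in\cT}P_1U_eU_e^\dagger P_1\Bigr\rVert_\infty\lesssim\frac1\gamma,\qquad
\Bigl\lVert\sum_{e\in\cT}P_2V_eV_e^\dagger P_2\Bigr\rVert_\infty\lesssim\frac1\gamma.\label{eq:typ2}
\end{gather}

\emph{Case (i).} Take the state $\rho_2$ and the operators $Y_e=\sqrt{\pi_e}\,w_1P_1U_eP_2w_2$ for $e\in\cT$. By \eqref{eq:typ1} and \eqref{eq:typ2}, they form a probe after division by a factor $\lesssim1$. Before this division,
\begin{equation}
\langle Y_e,\cN^{\otimes n}(X_f\rho_2^{1/2})\rangle=z^n\sqrt{\pi_e}\,\Omega_{ef}\,\pi_f^{1/p},\qquad\Omega_{ef}:=\langle U_e,P_1U_fP_2\rangle.
\end{equation}
The matrix $\Omega=(\Omega_{ef})_{e,f\in\cT}$ satisfies $0\leq\Omega\leq\iden$, and
\begin{equation}
\sum_{e\in\cT}\pi_e\Omega_{ee}\geq\pi(\cT)-\Tr(\iden-P_1)\tau_1^{\otimes n}-\Tr(\iden-P_2)\tau_2^{\otimes n}\longrightarrow1.
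\end{equation}
Since $u\leq1$, it follows that $\norm\Omega_u^u\geq\Tr\Omega\gtrsim1/\bar\pi$. Hence $\norm T_u\gtrsim z^n\bar\pi^{1/u}\norm\Omega_u\gtrsim z^n$. By \eqref{eq:Tu}, $G_p\geq p\log z-O(\eps)$. Let $\eps\to0$ and optimize over $\rho_2$.

\emph{Preparation for $p>2$.} Write $\ket{U}=\sum_i\ket i\otimes U\ket i$, so that $J_\cK=z^n\sum_e\pi_e^{1/p'}\kb{U_e}{V_e}$. Put
\begin{equation}
F=\sum_e\pi_e^{1/p}\kb{U_e}{V_e},\qquad F'=\sum_{e\in\cT}\pi_e^{1/p}\kb{P_1U_e}{P_2V_e}.
\end{equation}
Then $\langle F,J_\cK\rangle=z^n=\norm{J_\cK}_{p'}$. Jensen's trace inequality gives $\norm{(\iden\otimes(\iden-P_1))F}_p^p\leq\Tr(\iden-P_1)\tau_1^{\otimes n}$, and similarly for $P_2$ on the right. Thus $\norm{F-F'}_p\to0$, and for large $n$,
\begin{equation}\label{eq:dual}
|\langle F',J_\cK\rangle|\geq z^n/2.
\end{equation}

\emph{Case (ii).} Choose $\rho_1,\rho_2$ with $p\log z\geq\Phi_p-\eps$. By Cauchy--Schwarz, the Choi operator of $X\mapsto\cN^{\otimes n}(\rho_1^{1/q}X\rho_2^{1/2})$ has trace norm at most $\norm{\rho_1^{1/q}}_2\leq d_A^{n/p}$. With \eqref{eq:typ1} and \eqref{eq:dual}, this gives $z^n\lesssim(\gamma d_A^n)^{1/p}$. Since $\Phi_p\geq\log d_A$, we conclude that $\gamma\gtrsim1$. So the integer $r=\lceil\gamma\rceil$ satisfies $\gamma\leq r\lesssim\gamma$. This is the only use of the hypothesis.

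Let $\Xi:A^{\otimes n}\to\C^r$ have independent centred complex Gaussian entries of variance $1/r$, so that $\E\,\Xi^\dagger\Xi=\iden$. For basis vectors $\ket i$ of $A^{\otimes n}$ and $\ket l$ of $\C^r$, define
\begin{equation}
\Gamma=\sum_{e\in\cT}\ket e\otimes\Xi V_e^\dagger P_2,\qquad
K_{il}=\sum_{e\in\cT}\pi_e^{1/p}P_1U_e\kb i{e,l},\qquad Y_{il}=w_1K_{il}\Gamma w_2.
\end{equation}
The Gram matrices of $(P_1U_e)_e$ and $(P_2V_e)_e$ are at most $\iden$. Together with \eqref{eq:typ2}, this gives
\begin{equation}
\begin{aligned}
\norm{\textstyle\sum_{i,l}K_{il}K_{il}^\dagger}_\infty&\lesssim\bar\pi^{2/p}r/\gamma,&\qquad
\norm{\textstyle\sum_{i,l}K_{il}^\dagger K_{il}}_\infty&\lesssim\bar\pi^{2/p},\\
\norm{\E\Gamma^\dagger\Gamma}_\infty&\lesssim1/\gamma,&\norm{\E\Gamma\Gamma^\dagger}_\infty&\leq1/r.
\end{aligned}
\end{equation}
By \eqref{eq:typ1}, the family $(Y_{il})$ has $\kappa\lesssim\gamma^{1/p}\norm\Gamma_\infty$. By \eqref{eq:series}, $\E\norm\Gamma_\infty^2\lesssim1/\gamma$.

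Write $\Xi\rho_2^{1/2}=\nu W\rho^{1/2}$ with a partial isometry $W$, a state $\rho$, and $\nu=\norm{\Xi\rho_2^{1/2}}_2$. Then $\E\nu^2=1$. The family $X_{il}=\nu\rho_1^{1/q}\kb il W$ has $\norm{\mathbf X}_q\leq\nu r^{1/q}$. The sum in \eqref{eq:pairing} equals
\begin{equation}
\sum_{i,l}\langle K_{il}\Gamma,\cK(\kb il\Xi)\rangle
=z^n\sum_{e\in\cT}\sum_f\pi_e^{1/p}\pi_f^{1/p'}\Tr(U_e^\dagger P_1U_f)\,\Tr(V_f^\dagger P_2V_e\,\Xi^\dagger\Xi),
\end{equation}
whose expectation is $\langle F',J_\cK\rangle$. Take expectations in \eqref{eq:pairing} and use Cauchy--Schwarz:
\begin{equation}
z^n\lesssim2^{nG_p/p}\,\gamma^{1/p}\,r^{1/q}\,\E\bigl[\nu\norm\Gamma_\infty\bigr]\lesssim2^{nG_p/p}\,\gamma^{1/p+1/q-1/2}=2^{nG_p/p}.
\end{equation}
Hence $G_p\geq\Phi_p-O(\eps)$.

\emph{Case (iii).} Let both input states be diagonal, given by a strictly positive distribution $Q$. For strings $x$, let $Q(x)$ be the product distribution. The operator $J_\cK$ is block diagonal in $x$. We choose \eqref{eq:svd} to respect this, so that $F'=\sum_x\kb xx\otimes F_x'$. The single-letter state $\sum_e\pi_e\kb{U_e}{U_e}$ is classical-quantum with marginal $\tau_1$. Hence $H(\pi)\geq H(\tau_1)$ and $\gamma\leq1$.

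Let $\zeta_x\in\{0,1\}$ be independent with mean $\gamma$, and put $\Sigma=\sum_x\zeta_xQ(x)$. Take
\begin{equation}
\rho=\frac1\Sigma\sum_x\zeta_xQ(x)\kb xx,\qquad X_x=\sqrt\Sigma\,\zeta_xQ(x)^{1/q}\kb xx,\qquad Y_x=\zeta_xw_1F_x'w_2,
\end{equation}
with $\rho$ arbitrary if $\Sigma=0$. Then $\norm{\mathbf X}_q=\Sigma^{1/p'}$, and the sum in \eqref{eq:pairing} has expectation $\gamma\langle F',J_\cK\rangle$. By typicality and \eqref{eq:typ2}, each of
\[
\max_x\norm{F_x'}_\infty^2,\qquad\gamma\norm{\textstyle\sum_xF_x'F_x'^\dagger}_\infty,\qquad\gamma\norm{\textstyle\sum_xF_x'^\dagger F_x'}_\infty
\]
is $\lesssim\bar\pi^{2/p}$. Integrating the tail bound \eqref{eq:chernoff} and using \eqref{eq:typ1}, we get $\E\kappa^p\lesssim\gamma$. H\"older's inequality now gives
\begin{equation}
\gamma z^n\lesssim2^{nG_p/p}(\E\kappa^p)^{1/p}(\E\Sigma)^{1/p'}\lesssim\gamma\,2^{nG_p/p}.
\end{equation}
Returning to single letters, we have proved that
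\begin{equation}\label{eq:cq}
G_p\geq p\log z=(p-1)\log\sum_xQ(x)\norm{w_1W_xw_2}_{p'}^{p'}.
\end{equation}

It remains to symmetrize the weights. Choose a unitary $U$ with $Uw_2w_1^{-1}>0$, and put $w=w_1Uw_2=w_2U^\dagger w_1>0$. The positive operator $w^{1/2}W_xw^{1/2}$ has the same eigenvalues as $w_1W_xw_2U^\dagger$. By Weyl's majorant theorem, its $p'$-norm is at most $\norm{w_1W_xw_2}_{p'}$. Also $\Tr w^{-p}\leq1$ by H\"older's inequality. So the state $\sigma\propto w^{-p}$ satisfies $\norm{\sigma^{-\frac1{2p}}W_x\sigma^{-\frac1{2p}}}_{p'}\leq\norm{w_1W_xw_2}_{p'}$ for every $x$. Therefore
\begin{equation}
G_p\geq\sup_Q\inf_\sigma\,(p-1)\log\sum_xQ(x)\norm{\sigma^{-\frac1{2p}}W_x\sigma^{-\frac1{2p}}}_{p'}^{p'}=\chi_{p'}.
\end{equation}
The equality is the minimax identity for the sandwiched R\'enyi radius \cite{MO}. By concavity in $Q$, strictly positive distributions suffice in it. Conversely, take $\theta=\frac12$ and $\sigma_1=\sigma_2=\sigma$ in \eqref{eq:Phi}. Applying \eqref{eq:ALT} to $D=\sum_x\kb xx\otimes(\sigma^{-\frac1{2p}}W_x\sigma^{-\frac1{2p}})^{p'}$ shows that $\Phi_p\leq\chi_{p'}$.
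\end{proof}

On $(0,2]$, the function $p\mapsto\Phi_p$ agrees with $p\mapsto G_p$, which is finite and convex on $(0,\infty)$. We may thus use its left derivative to define the \emph{critical rate}
\begin{equation}
R_{\rm crit}(\cN):=\Phi_2(\cN)-2\,\frac{d}{dp}\Phi_p(\cN)\Big|_{p=2^-}.
\end{equation}

\begin{theorem}[Strong converse exponent]\label{thm:exact}
Let $\cN:\B A\to\B B$ be a nonconstant channel and $R\geq0$. Suppose that $R\geq R_{\rm crit}(\cN)$, or that $C_E(\cN)\geq\log d_A$, or that $\cN$ is classical-quantum. Then, as an identity in $[0,\infty]$,
\begin{equation}\label{eq:exact}
E(R)=\sup_{p>0}\frac{R-\Phi_p(\cN)}p.
\end{equation}
If $R\geq R_{\rm crit}(\cN)$, the supremum can be restricted to $p\leq2$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:converse} gives ``$\geq$''. Let $E_0(R)=\inf\{\eta:(\eta,R)\in\cG\}$. This function is convex and lower semicontinuous, and it vanishes for $R\leq0$. Its convex conjugate is infinite at $s<0$ and equals $\psi(s)=sG_{1/s}$ at $s>0$. By Lemma~\ref{lem:G} and Fenchel duality,
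\begin{equation}
E(R)\leq E_0(R)=\sup_{s>0}\,[sR-\psi(s)]=\sup_{p>0}\frac{R-G_p}p.
\end{equation}
Under the second or third hypothesis, Propositions~\ref{prop:CE} and~\ref{prop:match} give $G_p=\Phi_p$ for all $p$. Under the first, note that $R_{\rm crit}$ is the right derivative of $\psi$ at $s=\frac12$. The concave function $sR-\psi(s)$ is then nondecreasing on $(0,\frac12]$. So only $p\leq2$ contributes, and there $G_p=\Phi_p$.
\end{proof}

The condition $C_E(\cN)\geq\log d_A$ holds whenever the maximally mixed input has nonnegative coherent information, and in particular for all degradable channels. It also holds for $\cN\otimes\id_m$ with $\cN$ arbitrary and $m\geq d_A$. When the maximally entangled input attains $C_E$, the strict form of the condition is the low-noise condition of \cite{SinghB}.

\subsection{Comparison with other converse bounds}\label{sec:comparison}

\begin{corollary}[Meaning of the Euclidean converse]\label{cor:mu}
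For every nonconstant channel,
\begin{equation}
\lim_{n\to\infty}\frac1n\log\mu_*(\cN^{\otimes n})=C_2(\cN)=\Phi_2(\cN)\geq C_E(\cN).
\end{equation}
The limit is attained by the Bures inner products of states that depend only on $B$ and $n$.
\end{corollary}

\begin{proof}
By \eqref{eq:euclid}, the lower limit is at least $R-2\eta$ for every achievable pair. So it is at least $C_2=\Phi_2$.

For the upper limit, apply \eqref{eq:bures} to $\cN^{\otimes n}$ with $\sigma\propto\sum_{\Pi'}\Pi'/\Tr\Pi'$, where $\Pi'$ runs over the isotypic projectors on $B^{\otimes n}$. If $\ket i$ and $\ket j$ lie in the ranges of $\Pi_1'$ and $\Pi_2'$, then $2/(s_i+s_j)\leq\poly\,b$. Expand the adjoint channel into the adjoints of the blocks \eqref{eq:block}. For polynomially many terms, $(\sum Z)(\sum Z)^\dagger\leq\poly\sum ZZ^\dagger$. By \eqref{eq:variance} and \eqref{eq:blockbound},
\begin{equation}
\mu_*(\cN^{\otimes n})\leq\poly\,\max_\cM\frac b{a_-}\norm\cM_2^2\leq\poly\,2^{n\Phi_2}.
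\end{equation}
The comparison with $C_E$ is Proposition~\ref{prop:CE}.
\end{proof}

\paragraph{The state-weighted bound can be worse.}
The single-letter bound of \cite{SinghA} is $\inf_\sigma\sup_{\rho_2}\log\norm\cK_2^2$, with $p=2$, $\theta=\frac12$ and $\sigma_1=\sigma_2=\sigma$. Consider qubit amplitude damping with damping probability $\frac12$. By covariance and convexity we may take $\sigma=\operatorname{diag}(s,1-s)$, and then
\begin{equation}
\sup_{\rho_2}\norm\cK_2^2=\frac1{2\sqrt{s(1-s)}}+\max\Bigl\{\frac1s,\frac1{4s(1-s)}\Bigr\}.
\end{equation}
The minimum is $(4+2\sqrt3)/3>2.48$, at $s=\frac34$. The choice $\theta=0$, $\sigma_2=\operatorname{diag}(\frac58,\frac38)$ gives $2^{\Phi_2}\leq2.4$. So asymmetric weights are needed in \eqref{eq:Phi}.

\paragraph{The sandwiched R\'enyi information is not a valid bound.}
The case of classical-quantum channels might suggest that $C_p\leq\widetilde I_{p'}$ for all channels and all $p\geq2$. This is false. Let $\cN$ be the measurement on $\C^{m+1}$ with effects $(\iden\pm L_a)/(2m)$, where $L_a=\kb0a+\kb a0$ and $1\leq a\leq m$. The uniform output state gives
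\begin{equation}
2^{\widetilde I_2(\cN)}\leq1+\frac1m\sup_\rho\sum_a\Tr\rho^{1/2}L_a\rho^{1/2}L_a\leq1+\frac1m\Bigl\lVert\sum_aL_a\otimes L_a\Bigr\rVert_\infty=1+\frac1{\sqrt m}.
\end{equation}
Now take the probe $\rho=\kb00$, $Y_0=\iden/\sqrt2$, $Y_a=(\kb{a,+}{a,+}-\kb{a,-}{a,-})/\sqrt2$. Its response has the singular value $1/\sqrt2$ once, and $1/(\sqrt2\,m)$ with multiplicity $m$. By \eqref{eq:Tu}, $C_2(\cN)\geq1$ for every $m$, although $\widetilde I_2(\cN)\to0$.

\paragraph{Pauli channels.}
Let $\cN(X)=\sum_Pq_PPXP^\dagger$, where $P$ runs over the $d^2$ Weyl operators, and write $\cN(P)=t_PP$. Then
\begin{equation}\label{eq:pauli}
\Phi_p(\cN)=\begin{cases}\log\sum_P|t_P|^p,&p\leq2,\\[2pt]2\log d+(p-1)\log\sum_Pq_P^{p'},&p\geq2.\end{cases}
\end{equation}
For the upper bounds take $\sigma_1=\sigma_2=\iden/d$. If $p\leq2$, the diagonal of $\cK\cK^*$ in the Weyl basis is $(|t_P|^2)_P$, and we use the concavity of $x^{p/2}$. If $p\geq2$, we apply \eqref{eq:ALT} to $J_\cN^{p'}$, both of whose partial traces equal $d^{p'-1}\sum_Pq_P^{p'}\,\iden$.

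For the lower bound with $p\leq2$, apply \eqref{eq:Tu} to the probe $\rho=\iden/d$, $Y_P=\sqrt{\pi_P}P$, where $\pi_P\propto|t_P|^p$. For $p\geq2$, take $\rho_1=\rho_2=\iden/d$. H\"older's inequality gives $\Tr J_\cN^{p'}\leq\norm{w_1J_\cN w_2}_{p'}\norm{w_2^{-1}J_\cN^{p'/p}w_1^{-1}}_p$, with $w_i$ acting on $B$. The last factor is bounded by \eqref{eq:ALT} with $A$ and $B$ exchanged.

By \eqref{eq:pauli}, $R_{\rm crit}$ is the entropy of the distribution proportional to $|t_P|^2$. We obtain the exponent at all rates when $H(q)\leq\log d$. We also obtain it for the binary symmetric channel, which is both a Pauli channel and classical-quantum. With crossover probability $\delta$,
\begin{equation}
\Phi_p=\log\bigl(1+|1-2\delta|^p\bigr)\ \ (p\leq2),\qquad\Phi_p=1+(p-1)\log\bigl(\delta^{p'}+(1-\delta)^{p'}\bigr)\ \ (p\geq2).
\end{equation}

\section{Discussion}\label{sec:discussion}

We have found the cutoff rates of identification of all orders $p\leq2$ for every finite-dimensional channel. They need no regularization, and the one of order two is the optimized Euclidean converse of \cite{SinghA,SinghB}. This explains why smoothing is needed in \cite{SinghB}. Without it, no Euclidean structure can improve on $\Phi_2$, because the resulting bound would also apply to codes of exponentially small advantage, and such codes attain $\Phi_2$.

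We have not determined $E(R)$ in general below the critical rate for channels that have $C_E<\log d_A$ and are not classical-quantum. Formula \eqref{eq:exact} can fail there. The exponent depends only on the images of the tensor powers. The transpose-depolarizing channel in \cite[Proposition 3.5]{SinghB} has the same images as a depolarizing channel with strictly smaller $C_E$. At rates strictly between the two values of $C_E$, Theorem~\ref{thm:converse} for the depolarizing channel shows that the common exponent is positive. Yet the right side of \eqref{eq:exact} vanishes for the transpose-depolarizing channel, since $\Phi_p\geq C_E$ for all $p$.

The region $\cG$ is achievable for every channel, and it is optimal in every case covered by Theorem~\ref{thm:exact}. We do not know whether it is always optimal. A positive answer would characterize the rate at which the advantage begins to decay exponentially for an arbitrary quantum channel.

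\end{document}
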